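# Least-Core Values of Connectivity Games with a Bounded Number of Primary Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a vertex Connectivity Game (CG), agents own the servers of a network and earn a unit reward for connecting its *primary* vertices. The least-core value of the game is the smallest $\epsilon$ for which some division of the reward leaves no coalition more than $\epsilon$ to gain by defecting. We ask which numbers are least-core values of non-degenerate CGs with at most $k$ primary vertices.

With no bound on $k$, every rational number in $[0,1)$ occurs. We show that for each fixed $k$ the values form a closed, well-ordered subset of $[0,1)$. Its order type is $\omega$ for $k=2$, and is exactly $\omega^{\omega^\omega}$ for every $k\ge3$.

We also show that for fixed $k$ and $\epsilon<1$, a non-empty $\epsilon$-core always contains an imputation that pays a bounded number of agents, whatever the size of the network. The bound comes from the graph minor theorem and is not explicit. Already for three primary vertices, any such bound grows at an Ackermannian rate along an explicit sequence of irrational values of $\epsilon$.

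## 1. Introduction

When the servers of a communication network belong to different selfish agents, the agents must agree on how to divide the revenue from keeping it connected. Bachrach, Porat and Rosenschein (2013) modeled this situation as the vertex *Connectivity Game* (CG), in which a coalition wins if its servers connect a given set of primary servers.

They observed that a fully stable division exists exactly when some agent has a veto. Hence any network that survives the failure of each single server has an empty core. Its instability is measured by the *least-core value*, the smallest $\epsilon$ for which the $\epsilon$-core (Shapley & Shubik, 1966) is non-empty. They proved that this value is zero on trees, and that testing membership in the $\epsilon$-core is coNP-complete in general. Their hard instances have many primary servers. Here we consider arbitrarily large networks that serve only a few.

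### 1.1 Key Questions and Main Results

We ask two questions. First, which degrees of instability can a network with at most $k$ primary vertices have? Second, how many agents must be paid to reach a given degree of stability? When the core is non-empty, it suffices to pay a single veto agent. Does anything similar hold for $\epsilon>0$?

Throughout, we exclude the degenerate games in which all coalitions win or all lose. Let $L_k$ be the set of least-core values of CGs with at most $k$ primary vertices. Menger's theorem gives $L_2=\{0,\frac12,\frac23,\frac34,\dots\}$. We prove the following.

1. **The values are well-ordered and closed** (Theorem 3). For fixed $k$, every $\epsilon\in[0,1)$ is followed by an open interval that contains no value. Every limit of values that is less than 1 is itself the value of a finite network, and so is rational.
2. **Boundedly many agents need to be paid** (Theorem 2). If $\epsilon<1$ and the $\epsilon$-core is non-empty, it contains an imputation that pays at most $N_k(\epsilon)$ agents. This number does not depend on the network, and there is no loss in $\epsilon$.
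3. **The order type of $L_k$ is $\omega^{\omega^\omega}$ for every $k\ge3$** (Theorem 5). This ordinal is the limit of $\omega^\omega,\omega^{\omega^2},\omega^{\omega^3},\dots$. The third primary vertex changes the order type, and further ones do not.
4. **The constants are Ackermannian** (Theorem 6). Along an explicit sequence of quadratic irrationals $\epsilon_w\approx1-1/w$, both $N_3(\epsilon_w)$ and the reciprocal of the gap above $\epsilon_w$ outgrow every primitive recursive function of $w$.

Well-ordering is a short consequence of the graph minor theorem. The main work lies in the matching bounds on the order type. The upper bound assigns an ordinal to each network through the degrees of its always-available servers. The lower bound constructs networks with three primary vertices whose values are given exactly by branching continued fractions.

Section 2 gives the definitions and the results that we quote. Section 3.1 proves the first two statements, Section 3.2 bounds the order type from above, and Section 3.3 presents the construction and its consequences. Section 4 discusses earlier work, and Section 5 lists open problems.

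## 2. Preliminaries

A *simple game* on a finite set $I$ of agents is a function $v:2^I\to\{0,1\}$. A coalition $C$ *wins* if $v(C)=1$. For a vector $p\in\mathbb R^I$ we write $p(C)=\sum_{u\in C}p_u$. An *imputation* is a vector with $p(I)=1$, and it *pays* agent $u$ if $p_u\ne0$.

**Definition 1.** *The $\epsilon$-core consists of the imputations $p$ with $p(C)\ge v(C)-\epsilon$ for all $C\subseteq I$. The least-core value $\epsilon_{\min}$ is the smallest $\epsilon$ for which this set is non-empty, and the least core is the $\epsilon_{\min}$-core.*

### 2.1 Connectivity Games

**Definition 2** (Bachrach et al., 2013). *A network is a finite undirected graph $G$ whose vertices are of three kinds: primary, backbone and standard. The standard vertices are the agents. A coalition $C$ wins the CG on $G$ if all primary vertices lie in one component after the agents outside $C$ are deleted. The network is non-degenerate if $I$ wins and $\emptyset$ loses.*

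To *promote* an agent is to turn it into a backbone vertex. After $u$ is promoted, a coalition $C$ wins exactly when $C\cup\{u\}$ won before.

**Definition 3.** *A packing assigns non-negative weights to the winning coalitions so that the load of each agent, meaning the total weight of the coalitions that contain it, is at most 1. The packing number $\tau(G)$ is the largest total weight of a packing.*

By linear programming duality, $\tau(G)$ is also the least value of $y(I)$ over all *covers*. These are the vectors $y\ge0$ with $y(C)\ge1$ for every winning $C$. The next lemma is standard.

**Lemma 1.** *Let $G$ be a non-degenerate network with $n$ agents. Then $\tau(G)\ge1$ is a rational number with denominator at most $n!$, and $\epsilon_{\min}(G)=1-1/\tau(G)$. The least core contains a non-negative imputation.*

*Proof.* We have $\tau\ge1$ because $I$ wins. Some optimal cover $y$ solves a non-singular $n\times n$ linear system with all data in $\{0,1\}$, so Cramer's rule bounds the denominator. The imputation $y/\tau$ is non-negative and lies in the $(1-1/\tau)$-core.

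Conversely, take an optimal packing $(x_C)$. Supersets of winning coalitions win and $\tau\ge1$, so we can split weights and enlarge coalitions until every load equals 1. Any $p$ in the $\epsilon$-core then satisfies $\tau(1-\epsilon)\le\sum_Cx_Cp(C)=p(I)=1$. □

**Definition 4.** *For $k\ge2$, the sets $L_k$ and $T_k$ consist of the numbers $\epsilon_{\min}(G)$ and $\tau(G)$, respectively, over all non-degenerate networks $G$ with at most $k$ primary vertices.*

The increasing homeomorphism $t\mapsto1-1/t$ from $[1,\infty)$ to $[0,1)$ carries $T_k$ onto $L_k$, so we may work with either set. With two primary vertices, Menger's theorem says that $\tau$ is the least number of agents separating them. Thus $T_2=\{1,2,3,\dots\}$.

A bound on $k$ is essential for our results. Given $1\le q\le n$, take a clique of $n$ agents, and for every set of $n-q+1$ agents add two primary vertices adjacent to that set. A coalition wins exactly when it has at least $q$ members, so $\epsilon_{\min}=1-q/n$. Hence every rational in $[0,1)$ occurs. Moreover, every least-core imputation pays more than $n-q=\epsilon_{\min}n$ agents, since otherwise the unpaid agents would win.

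### 2.2 Ordinals And Minors

For $F\subseteq\mathbb R$, the *Cantor–Bendixson derivatives* $F^{(\alpha)}$ are defined as follows. We set $F^{(0)}=F$, obtain $F^{(\alpha+1)}$ by removing the isolated points of $F^{(\alpha)}$, and take intersections at limit ordinals.

Derivatives are closed in $F$ and monotone in $F$. They commute with homeomorphisms and with intersection with an open set, and $(F^{(\alpha)})^{(\beta)}=F^{(\alpha+\beta)}$. A closed, well-ordered set $F\subseteq\mathbb R$ is homeomorphic to its order type. For such $F$ and $\alpha\ge1$, this gives the standard equivalence

$$F^{(\alpha)}\ne\emptyset\iff\text{the order type of }F\text{ exceeds }\omega^\alpha.\tag{1}$$

The only deep result we use is the labeled graph minor theorem of Robertson and Seymour (2010). We take it in the form given by Protopapas, Thilikos and Wiederrecht (2025, Theorem 1.1).

**Theorem 1** (Robertson and Seymour). *Fix $k$. Let $H_1,H_2,\dots$ be finite graphs in which each vertex carries a set of colors from $\{1,\dots,k\}$. Then there are $i<j$ and disjoint, non-empty, connected sets $B_u\subseteq V(H_j)$, one for each $u\in V(H_i)$, such that:*

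- *an edge of $H_j$ joins $B_u$ to $B_{u'}$ whenever $uu'$ is an edge of $H_i$;*
- *each color of $u$ appears on some vertex of $B_u$.*

## 3. Least-Core Values Of The Connectivity Game

We first treat an arbitrary fixed number of primary vertices, and then show that three already attain the largest possible order type.

### 3.1 Gaps And Agreements That Pay Few Agents

**Lemma 2.** *For every $k\ge2$, the sets $T_k$ and $L_k$ are well-ordered.*

*Proof.* Given a non-degenerate network $G$, number its primary vertices and define a colored graph $H(G)$ on its agents. Call a path *free* if none of its interior vertices is an agent. Two agents are adjacent in $H(G)$ if a free path joins them. An agent has color $i$ if a free path joins it to the $i$th primary vertex.

A coalition wins exactly when it contains a set that is connected in $H(G)$ and carries the colors of all primary vertices. Such a set clearly connects the primary vertices. Conversely, if a coalition wins, the component that contains the primary vertices includes an agent, because $\emptyset$ loses. The agents of this component form the required set.

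Suppose that $\tau(G_1)>\tau(G_2)>\cdots$. Passing to a subsequence, we may assume that all these networks have the same number of primary vertices. Apply Theorem 1 to their colored graphs. If $C$ wins in $G_i$, then $\bigcup_{u\in C}B_u$ wins in $G_j$. The sets $B_u$ are disjoint, so this map takes packings to packings of the same weight. Hence $\tau(G_i)\le\tau(G_j)$, a contradiction. □

Since $L_k\supseteq L_2$, every $\epsilon\in[0,1)$ has an element of $L_k$ above it. By Lemma 2 there is a least such element.

**Definition 5.** *The gap above $\epsilon\in[0,1)$ is $g_k(\epsilon)=\min\{x\in L_k:x>\epsilon\}-\epsilon$.*

Note that $0<g_k(\epsilon)<1-\epsilon$. Promoting a poorly paid agent raises the least-core value by too little to cross the gap. This can therefore be repeated without any accumulation of error.

**Lemma 3.** *Let $G$ be a non-degenerate network with at most $k$ primary vertices, and let $\epsilon_{\min}(G)\le\epsilon<1$. Every set $J$ of more than $1/g_k(\epsilon)$ agents contains an agent whose promotion gives a non-degenerate network $G'$ with $\epsilon_{\min}(G)\le\epsilon_{\min}(G')\le\epsilon$.*

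*Proof.* Let $p$ be a non-negative least-core imputation. Some $u\in J$ has $p_u<g_k(\epsilon)$. Promote $u$ and give its payoff to another member of $J$, obtaining a non-negative imputation $p'$. If $C$ wins in $G'$, then $C\cup\{u\}$ wins in $G$, so

$$p'(C)\ge1-\epsilon-p_u>0.$$

Thus $\emptyset$ loses in $G'$, and $\epsilon_{\min}(G')\le\epsilon+p_u<\epsilon+g_k(\epsilon)$. As $\epsilon_{\min}(G')\in L_k$, it follows that $\epsilon_{\min}(G')\le\epsilon$. Finally, deleting $u$ from the coalitions of a packing shows that $\tau(G')\ge\tau(G)$. □

**Theorem 2.** *Let $k\ge2$ and $0\le\epsilon<1$. If a non-degenerate CG with at most $k$ primary vertices has a non-empty $\epsilon$-core, then its $\epsilon$-core contains a non-negative imputation that pays at most $1/g_k(\epsilon)$ agents.*

*Proof.* Apply Lemma 3 until the set $I'$ of remaining agents has size at most $1/g_k(\epsilon)$. Take a non-negative imputation $p$ in the $\epsilon$-core of the resulting game $v'$, and extend it by zeros. For every $C\subseteq I$ we have $p(C)=p(C\cap I')\ge v'(C\cap I')-\epsilon\ge v(C)-\epsilon$. □

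We write $N_k(\epsilon)$ for the smallest integer that can replace $1/g_k(\epsilon)$ in Theorem 2. The veto characterization of the core says that $N_k(0)=1$.

**Theorem 3.** *For every $k\ge2$, the set $L_k$ is well-ordered and closed in $[0,1)$. Equivalently, $T_k$ is well-ordered and closed in $\mathbb R$.*

*Proof.* Let $\epsilon\in[0,1)\setminus L_k$. There are only finitely many simple games with at most $1/g_k(\epsilon)$ agents. By repeated use of Lemma 3, each element of $L_k\cap[0,\epsilon]$ is at most an element of this set that is the value of one of these games. So $L_k\cap[0,\epsilon]$ has a maximum $x<\epsilon$. The interval $(x,\epsilon+g_k(\epsilon))$ contains $\epsilon$ and misses $L_k$. □

### 3.2 An Upper Bound On The Order Type

We now attach to each value an ordinal below $\omega^\omega$, in such a way that all other sufficiently close values receive smaller ordinals. Fix $k\ge2$ and an integer $\lambda\ge2$.

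**Definition 6.** *A non-degenerate network with at most $k$ primary vertices is guarded if no two backbone vertices are adjacent, and each primary vertex has at most $\lambda$ neighbors, all of them agents. These neighbors are the guards. Vertices that are neither primary nor guards are inner.*

Every $t\in T_k$ with $t\le\lambda$ is the packing number of a guarded network. To see this, start from any network with $\tau=t$ and at most $k$ primary vertices. Turn each primary vertex into a backbone vertex, and join it to a new primary vertex through $\lambda$ new agents in parallel. Then contract all edges between backbone vertices.

A coalition now wins exactly when its old agents won before and it contains a guard of each primary vertex. So $\tau$ has not increased. It has not decreased either: split each coalition of a packing into $\lambda$ copies of equal weight, and add the $i$th guard of every primary vertex to the $i$th copy.

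**Definition 7.** *For a set $U$ of vertices, let $\partial U$ be the set of vertices outside $U$ with a neighbor in $U$. A block of a guarded network is a non-empty set $U$ of inner vertices, not necessarily connected, such that $\partial U$ consists of agents. To collapse $U$ is to replace it by one backbone vertex adjacent to $\partial U$. The collapse is proper unless $U$ is a single backbone vertex.*

We use four immediate properties.

- Each single backbone vertex is a block.
- A collapse keeps the network guarded. It does not decrease $\tau$, since $C\setminus U$ wins afterwards whenever $C$ won before.
- Promoting an inner agent gives the same game as collapsing the block formed by that agent and its backbone neighbors.
- A proper collapse decreases the sum of the number of vertices and the number of agents.

Call a guarded network *reduced* if every proper collapse strictly increases $\tau$. By the last property, every guarded network can be collapsed to a reduced one with the same packing number.

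**Lemma 4.** *Let $b$ be a backbone vertex of a reduced network, and let $U\ne\{b\}$ be a block containing $b$. Then $|\partial U|>\deg b$.*

*Proof.* Suppose otherwise. Among the blocks other than $\{b\}$ that contain $b$, choose $U$ with $|\partial U|$ minimum. Since $|\partial U|\le\deg b$, every block containing $b$ has a boundary of size at least $|\partial U|$.

Let $F$ be the subgraph induced by $U\cup\partial U$. Suppose that a set $Z$ of agents meets every path in $F$ from $\partial U$ to $b$. The component of $b$ in $F-Z$ lies inside $U$, and its boundary in the whole network lies inside $Z$. This component is a block, so $|Z|\ge|\partial U|$.

Apply the max-flow min-cut theorem in $F$, with capacity 1 on agents and no limit on backbone vertices. It gives paths $P_s$ from each $s\in\partial U$ to $b$, no two of which share an agent. In particular, all vertices of $P_s$ other than $s$ lie in $U$.

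Let $C$ win after $U$ is collapsed. Add to $C$ the agents of $P_s$ for all $s\in C\cap\partial U$. The enlarged coalition wins in the original network, because a passage from $s$ to $s'$ through the collapsed vertex can be replaced by $P_s$ and $P_{s'}$. If we do this to every coalition of a packing, each agent of $P_s$ receives the same load as $s$. So the proper collapse of $U$ does not increase $\tau$, a contradiction. □

Taking $U=\{b,b'\}$ shows that distinct backbone vertices of a reduced network have distinct neighborhoods. Up to isomorphism, there are therefore only finitely many reduced networks with a given number of inner agents.

If the backbone vertices of a guarded network $G$ have degrees $d_1\ge\dots\ge d_m$, define

$$\rho(G)=\omega^{d_1}+\dots+\omega^{d_m}<\omega^\omega.$$

This ordinal increases when finitely many of the degrees, possibly none, are replaced by a single degree larger than each of them.

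**Lemma 5.** *Let $G'$ be obtained from a reduced network $G$ by a sequence of collapses, at least one of them proper. Then $\rho(G')>\rho(G)$.*

*Proof.* Each backbone vertex $b'$ of $G'$ stands for a set $U(b')$ of inner vertices of $G$. The neighbors of $b'$ are agents that were never collapsed, so $U(b')$ is a block of $G$ with $|\partial U(b')|=\deg b'$. These blocks are disjoint and contain all backbone vertices of $G$.

A block that is a single backbone vertex contributes the same degree to both networks. There is at least one other block $U(b')$. By Lemma 4, each such block replaces the degrees of the backbone vertices inside it by the strictly larger degree of $b'$. □

**Lemma 6.** *For every $k\ge2$, the order type of $T_k$ is at most $\omega^{\omega^\omega}$.*

*Proof.* Let $T=T_k\cap[1,\lambda)$. For $t\in T$, let $R(t)$ be the finite set of reduced networks that have $\tau\le t$ and at most $1/g_k(1-1/t)$ inner agents.

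Every guarded network with $\tau\le t$ can be collapsed to a member of $R(t)$. First apply Lemma 3 repeatedly, with $J$ the set of inner agents, carrying out each promotion as a collapse. Then collapse to a reduced network without changing $\tau$. In particular, $R(t)$ has a member with $\tau=t$, so we may define

$$\rho^*(t)=\max\{\rho(G):G\in R(t),\ \tau(G)=t\}<\omega^\omega.$$

Let $t'\in T$ be smaller than $t$, but larger than every packing number below $t$ that occurs in $R(t)$. Choose $G\in R(t')$ with $\tau(G)=t'$ and $\rho(G)=\rho^*(t')$, and collapse it to some $G'\in R(t)$. Then $\tau(G')\ge t'$, which forces $\tau(G')=t$. Some collapse was therefore proper, and Lemma 5 gives

$$\rho^*(t')=\rho(G)<\rho(G')\le\rho^*(t).$$

There is also a gap above $t$. Hence $\rho^*(t')<\rho^*(t)$ for all $t'\in T\setminus\{t\}$ sufficiently close to $t$. By transfinite induction, $t\in T^{(\alpha)}$ implies $\rho^*(t)\ge\alpha$, so $T^{(\omega^\omega)}=\emptyset$. Since $T$ is open in $T_k$ and $\lambda$ is arbitrary, $T_k^{(\omega^\omega)}=\emptyset$. The lemma follows from Theorem 3 and (1). □

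### 3.3 Networks With Three Primary Vertices

Our networks are indexed by finite rooted ordered trees, which we call *plans*. We write $\bullet$ for the one-node plan, which has height 0. We write $X=(X_1,\dots,X_m)$ for the plan whose root has the subtrees $X_1,\dots,X_m$.

**Definition 8.** *Set $E(\bullet)=0$ and $d(\bullet)=\nu(\bullet)=1$. For $X=(X_1,\dots,X_m)$ with $m\ge1$, set*

$$E(X)=\sum_{j=1}^m\bigl(2-d(X_j)\bigr),\qquad d(X)=\frac1{1+E(X)},\qquad\nu(X)=d(X)\,\nu(X_1).$$

*The plan $\bullet$ is graded. The plan $X$ is graded if every $X_j$ is graded and $d(X_j)\le\nu(X_{j+1})$ for all $j<m$.*

For every plan, $0<\nu(X)\le d(X)\le1$ and $d(X)E(X)=1-d(X)$.

#### 3.3.1 Realizing A Plan

A *conveyor* of width $w$ is a graph of agents and backbone vertices, with designated backbone vertices $\mathrm{in}_1,\dots,\mathrm{in}_w$ and $\mathrm{out}_1,\dots,\mathrm{out}_w$. Conveyors are joined *in series* by identifying each $\mathrm{out}_i$ of one with $\mathrm{in}_i$ of the next. For a plan $X$ of height at most $w-2$, we define the conveyor $K_w(X)$ recursively.

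- $K_w(\bullet)$ consists of $w$ isolated backbone vertices $\mathrm{in}_i=\mathrm{out}_i$.
- $P_w(Y)$ contains a copy of $K_{w-1}(Y)$, whose inputs and outputs are renumbered $2,\dots,w$. It also has two new backbone vertices $\mathrm{in}_1,\mathrm{out}_1$, and a new agent $f$ adjacent to $\mathrm{in}_1$, $\mathrm{out}_1$ and $\mathrm{in}_2$.
- $Q_w$ has $2w$ distinct inputs and outputs, and agents $q_1,\dots,q_w$. Agent $q_i$ is adjacent to $\mathrm{in}_i$, $\mathrm{out}_i$ and $\mathrm{in}_w$.
- For $X=(X_1,\dots,X_m)$, the conveyor $K_w(X)$ is the series $P_w(X_1),Q_w,\dots,P_w(X_m),Q_w$.

Every edge of these graphs joins an agent to a backbone vertex.

One may picture $w$ nearly full lanes of traffic, with spare capacity $\delta$ in the first lane. The next lemma reuses this spare capacity to move $E(X)\delta$ units of marked traffic from the first lane to the last. Formally, a *routing* is a finite family of weighted walks from inputs to outputs, such that the walks through any agent have total weight at most 1. Each walk is either red or white.

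**Lemma 7.** *Let $\delta,\ell,r\ge0$ satisfy $E(X)\delta\le\ell$ and $\ell+r\le1-\delta$. Then $K_w(X)$ has a routing in which:*

- *the amounts starting at the inputs are $(1-\delta,1,\dots,1)$, of which $(\ell,0,\dots,0,r)$ are red;*
- *the amounts ending at the outputs are $(1-\delta,1,\dots,1)$, of which $(\ell-E(X)\delta,0,\dots,0,r+E(X)\delta)$ are red.*

*Proof.* We use induction on the height, the case $X=\bullet$ being trivial. Otherwise $w\ge3$. Since the total red amount is preserved, it suffices to prove the statement for one pair $P_w(Y),Q_w$, with $2-d$ in place of $E(X)$, where $d=d(Y)$. Put $x=(1-d)\delta$. The hypothesis on $\ell$ then reads $\ell\ge x+\delta$.

Agent $f$ takes all $1-\delta$ units at $\mathrm{in}_1$, and $\delta$ white units from $\mathrm{in}_2$. It delivers $x$ red units to $\mathrm{in}_2$ and the other $1-x$ units to $\mathrm{out}_1$. Now $\mathrm{in}_2$ holds $1-d\delta$ units, of which $x$ are red.

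Apply the induction hypothesis to $K_{w-1}(Y)$ with parameters $(d\delta,x,r)$. This is allowed because $E(Y)d\delta=x$ and $x+r\le1-\delta\le1-d\delta$. The inputs of $Q_w$ then receive

$$(1-x,\ 1-d\delta,\ 1,\dots,1),\quad\text{of which}\quad(\ell-x,\ 0,\dots,0,\ r+x)\quad\text{are red.}$$

In $Q_w$, the white amount at $\mathrm{in}_w$ is $1-r-x\ge\delta=x+d\delta$. We route as follows.

- Agent $q_1$ takes everything at $\mathrm{in}_1$, and $x$ white units from $\mathrm{in}_w$. It delivers $\delta\le\ell-x$ red units to $\mathrm{in}_w$, and the other $1-\delta$ units to $\mathrm{out}_1$.
- Agent $q_2$ takes everything at $\mathrm{in}_2$, and $d\delta$ white units from $\mathrm{in}_w$. It delivers all of this to $\mathrm{out}_2$.
- Each $\mathrm{in}_i$ with $i\ge3$ now holds one unit, which $q_i$ delivers to $\mathrm{out}_i$.

Each of $f,q_1,\dots,q_w$ carries one unit. The red amount moved from the first lane to the last is $x+\delta=(2-d)\delta$, as required. □

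For graded plans there is a matching dual solution.

**Lemma 8.** *Let $X$ be graded. There are weights $y\ge0$ on the agents of $K_w(X)$, with total $wE(X)$, and functions $\phi,D$ on its backbone vertices, such that:*

1. *for every agent $u$, each of $\phi$ and $\phi-D$ varies by at most $y_u$ over the neighbors of $u$;*
2. *$\phi=0$ at the inputs and $\phi=E(X)$ at the outputs;*
3. *$D$ takes the values $(1,\dots,1,0)$ at the outputs;*
4. *$D(\mathrm{in}_1)=1$, $D(\mathrm{in}_w)=0$, and $\nu(X)/d(X)\le D(\mathrm{in}_i)\le1$ for $i<w$.*

*Proof.* For $X=\bullet$ take $\phi=0$ and $D=(1,\dots,1,0)$. Otherwise write $d_j=d(X_j)$ and $\phi_j=\sum_{i<j}(2-d_i)$.

On the copy of $K_{w-1}(X_j)$, take the inductive $y,\phi,D$, multiply all three by $d_j$, and add $\phi_j$ to $\phi$. Then $\phi$ equals $\phi_j$ at the inputs of this copy and $\phi_j+1-d_j$ at its outputs. Give these same two values of $\phi$ to $\mathrm{in}_1$ and $\mathrm{out}_1$ of $P_w(X_j)$, and set $D=1$ at both. Give the agent $f$ of $P_w(X_j)$ weight $1-d_j$, and give each agent of the following $Q_w$ weight 1. At the final outputs, define $\phi$ and $D$ by properties 2 and 3.

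The total weight is $\sum_j\bigl(w(1-d_j)+w\bigr)=wE(X)$. At inputs $2,\dots,w-1$ of $P_w(X_j)$, the value of $D$ lies in $[\nu(X_j),d_j]$. For $j=1$ this gives property 4, since $\nu(X_1)=\nu(X)/d(X)$.

It remains to check property 1 for the new agents. It is clear for $\phi$. For the agent $f$ of $P_w(X_j)$, the values of $\phi-D$ at $\mathrm{in}_1,\mathrm{out}_1,\mathrm{in}_2$ are $\phi_j-1$, $\phi_j-d_j$ and $\phi_j-d_j$. They differ by at most $1-d_j$.

Now consider an agent $q_i$ of the $j$th copy of $Q_w$. Let $D^-$ and $D^+$ be the values of $D$ at $\mathrm{in}_i$ and $\mathrm{out}_i$ of this copy. We claim that $0\le D^-\le D^+\le1$. Both values are 1 if $i=1$, and both are 0 if $i=w$. Otherwise $D^-=d_j$. If $j=m$ then $D^+=1$, and if $j<m$ then $D^+\ge\nu(X_{j+1})\ge d_j$ because $X$ is graded.

Up to a common shift, the values of $\phi-D$ at the neighbors of $q_i$ are $-D^-$, $1-D^+$ and $0$. By the claim, they all lie in the interval $[-D^-,1-D^-]$, which has length 1. □

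We complete $K_w(X)$ to a network $G_w(X)$ by adding:

- three primary vertices $a,b,c$, and an edge from $c$ to $\mathrm{out}_w$;
- for $2\le i\le w$, an agent $e_i$ adjacent to $a$ and $\mathrm{in}_i$;
- an agent $s_0$ adjacent to $a$, $b$ and $\mathrm{in}_1$;
- for $1\le i\le w-1$, an agent $s_i$ adjacent to $b$, $c$ and $\mathrm{out}_i$.

The coalition $\{s_0,s_1\}$ wins and $\emptyset$ loses, so this network is non-degenerate.

**Theorem 4.** *If $X$ is a graded plan of height at most $w-2$, then $\tau(G_w(X))=w-d(X)/2$.*

*Proof.* Write $d=d(X)$ and $E=E(X)$, so that $E+1=1/d$.

We first construct a packing. Apply Lemma 7 with $\delta=d$, $\ell=1-d=Ed$ and $r=0$. The red walks have total weight $1-d$, and all run from $\mathrm{in}_1$ to $\mathrm{out}_w$. The white walks start at $\mathrm{in}_2,\dots,\mathrm{in}_w$, and we extend them back to $a$ through the agents $e_i$. Their weight is $1-d$ at $\mathrm{out}_1$, is $d$ at $\mathrm{out}_w$, and is 1 at every other output. Identifying each walk with its set of agents, we use the following winning coalitions.

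| Coalitions | Total weight |
|---|---|
| each red walk, with $s_0$ | $1-d$ |
| each white walk ending at $\mathrm{out}_i$ for $i<w$, with $s_i$ | $w-1-d$ |
| each white walk ending at $\mathrm{out}_w$, at half its weight, with $s_0$ | $d/2$ |
| each white walk ending at $\mathrm{out}_w$, at half its weight, with $s_1$ | $d/2$ |
| $\{s_0,s_1\}$ | $d/2$ |

All loads are at most 1, so $\tau\ge w-d/2$.

We next construct a cover. Extend the weights of Lemma 8 by giving each $e_i$ weight 1 and each $s_i$ weight $1/d$. The total weight is

$$wE+(w-1)+w/d=2w/d-1.$$

Set $\phi(a)=-1$ and $D(a)=0$. Property 1 of Lemma 8 then holds for the agents $e_i$ as well. Let $F$ be the subgraph formed by the conveyor, $a$ and the agents $e_i$. The function $\phi$ shows that every path in $F$ from $a$ to an output has weight at least $E+1=1/d$. The function $\phi-D$ shows the same for every path in $F$ from $\mathrm{in}_1$ to $\mathrm{out}_w$.

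A winning coalition contains a neighbor $s_i$ of $b$. If it contains two, its weight is at least $2/d$. Suppose that it contains exactly one, and take a simple path from $a$ to $c$ whose agents belong to the coalition. This path avoids $b$, and there are three cases.

- If it avoids $s_i$, it contains a path in $F$ from $a$ to $\mathrm{out}_w$.
- If it uses $s_0$, it contains a path in $F$ from $\mathrm{in}_1$ to $\mathrm{out}_w$.
- If it uses $s_i$ with $i\ge1$, it contains a path in $F$ from $a$ to $\mathrm{out}_i$.

In each case, that path and $s_i$ together have weight at least $2/d$. Multiplying all weights by $d/2$ therefore gives a cover of total weight $w-d/2$. □

For example, the plan consisting of a root and $m$ leaves is graded and has $d=1/(m+1)$. With $w=3$, these plans give the packing numbers $\frac52,\frac{11}4,\frac{17}6,\dots$, which converge to 3.

#### 3.3.2 The Order Type

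Let $\Delta_h$ be the closure of the set of numbers $d(X)$, taken over graded plans of height at most $h$.

**Lemma 9.** *For every $h\ge1$, we have $0\in\Delta_h^{(\omega^{h-1})}$.*

*Proof.* The example above settles $h=1$. Assume the statement for $h$, and put $\alpha=\omega^{h-1}$. Fix $m\ge1$. Let $S\subseteq[0,m]$ be the closure of the set of sums $\sum_{j=1}^md(X_j)$, over graded plans $(X_1,\dots,X_m)$ of height at most $h+1$.

We claim that for $0\le i\le m$ and every graded plan $(X_{i+1},\dots,X_m)$ of height at most $h+1$, the sum $s=\sum_{j>i}d(X_j)$ lies in $S^{(\alpha\cdot i)}$. For $i=m$ the list is empty and $s=0$.

The claim is clear for $i=0$. For $i\ge1$, let $\theta=\nu(X_{i+1})$, or $\theta=1$ if $i=m$. Any graded plan $X_i$ of height at most $h$ with $d(X_i)<\theta$ can be placed at the front of the list, and the result is graded. By induction on $i$, the closed set $S^{(\alpha\cdot(i-1))}$ therefore contains $s+(\Delta_h\cap[0,\theta))$. Since $0\in\Delta_h^{(\alpha)}$, the point $s$ survives $\alpha$ further derivatives. This proves the claim.

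In particular, $0\in S^{(\alpha\cdot m)}$. The map $s\mapsto1/(1+2m-s)$ embeds $S$ homeomorphically in $\Delta_{h+1}$, so $1/(1+2m)\in\Delta_{h+1}^{(\alpha\cdot m)}$. These derivatives are closed and decrease with $m$, so 0 lies in all of them. Hence $0\in\Delta_{h+1}^{(\alpha\cdot\omega)}$, and $\alpha\cdot\omega=\omega^h$. □

**Theorem 5.** *The order type of $L_2$ is $\omega$. For every $k\ge3$, the order type of $L_k$ is $\omega^{\omega^\omega}$.*

*Proof.* The case $k=2$ was noted in Section 2.1. Let $k\ge3$ and $w\ge3$. By Theorems 3 and 4, the set $T_k$ contains $w-\frac12\Delta_{w-2}$. Lemma 9 then gives $w\in T_k^{(\omega^{w-3})}$. By (1), the order type of $T_k$ exceeds $\omega^{\omega^{w-3}}$ for every $w$, so it is at least $\omega^{\omega^\omega}$. Lemma 6 gives the reverse inequality. □

#### 3.3.3 The Size Of The Gaps

Define the Ackermann hierarchy by $A_1(n)=2n$, with $A_{h+1}(n)$ obtained by applying $A_h$ to the number 1 a total of $n$ times. Thus $A_h(1)=2$ for all $h$. The sequence $A_h(3)$ begins $6,8,16,65536$, and it eventually exceeds every primitive recursive function of $h$.

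A greedy choice of plan approximates any small target extremely well.

**Lemma 10.** *Let $h\ge1$, $x\in(0,1]$ and $M=\lfloor1/x\rfloor$. There is a graded plan $X$ of height at most $h$ whose error $x'=x-d(X)$ satisfies:*

1. *$0<x'\le x\,\nu(X)$;*
2. *$x'\le1/(M(M+1))$;*
3. *$x'\le1/(2A_h(n)+2)$ for every integer $n\ge1$ with $x\le1/(2n+2)$.*

*Proof.* We use induction on $h$. Let $m=0$ if $h=1$, and $m=\lfloor M/2\rfloor$ otherwise. Put $x_m=M+1-1/x\in(0,1]$. For $j=m,\dots,1$, let $X_j$ be the plan of height at most $h-1$ that the induction hypothesis gives for the target $x_j$, and let $x_{j-1}<x_j$ be its error. Let the subtrees of $X$ be $X_1,\dots,X_m$, followed by $M-2m$ copies of $\bullet$.

This plan is graded, because $d(X_{j-1})<x_{j-1}\le\nu(X_j)$ for $2\le j\le m$, and $\nu(\bullet)=1$. Moreover,

$$\frac1{d(X)}=M+1-\sum_{j=1}^md(X_j)=M+1-(x_m-x_0)=\frac1x+x_0.$$

Hence $x'=x\,d(X)\,x_0>0$. Let $Y$ be the first subtree of $X$. Then $x_0\le\nu(Y)$, by induction if $m\ge1$, and because $Y=\bullet$ if $m=0$. This proves property 1. Property 2 follows from $x\le1/M$ and $d(X)\ge1/(M+1)$.

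For property 3 we have $M\ge2n+2$. If $h=1$, property 2 suffices. If $h\ge2$, then $m\ge n+1$. Two applications of property 2 give $x_{m-1}\le\frac12$ and

$$x_{m-2}\le\frac16=\frac1{2A_{h-1}(1)+2}.$$

Now $n-1$ applications of property 3 for $h-1$ give $x_{m-n-1}\le1/(2A_h(n)+2)$. Finally, $x'\le x_0\le x_{m-n-1}$. □

**Theorem 6.** *Let $w\ge5$ be an integer, and let $A=A_{w-2}(3)$.*

1. *For every $s\in[w-\frac1{16},w)$, we have $g_3(1-1/s)<1/(4A)$.*
2. *Let $\epsilon_w=1-1/(w-\sqrt2/32)$. There is a non-degenerate CG with three primary vertices whose $\epsilon_w$-core is non-empty, and in which every $\epsilon_w$-core imputation pays a number $n$ of agents with $(n!)^2>A/32$.*

*In particular, $1/g_3(\epsilon_w)$ and $N_3(\epsilon_w)$ eventually exceed every primitive recursive function of $w$.*

*Proof.* Put $\gamma=1/(4A)\le1/64$. Apply Lemma 10 with $h=w-2$, $x=2(w-s)\le\frac18$ and $n=3$. By Theorem 4,

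$$s<\tau(G_w(X))=s+x'/2<s+\gamma.\tag{2}$$

The map $t\mapsto1-1/t$ is increasing and does not expand distances on $[1,\infty)$. This proves part 1.

For part 2, let $s_w=w-\sqrt2/32$. Since $s_w-\gamma\ge w-\frac1{16}$, inequality (2) provides a network $G$ with three primary vertices and $s_w-\gamma<\tau(G)<s_w$. Its $\epsilon_w$-core is non-empty.

Let $p$ lie in this $\epsilon_w$-core and pay $n$ agents. Promote all the other agents to obtain $G'$. The unpaid agents form a losing coalition because $\epsilon_w<1$, so $G'$ is non-degenerate. The restriction of $p$ lies in the $\epsilon_w$-core of $G'$. Hence $\tau(G)\le\tau(G')\le s_w$.

By Lemma 1 we can write $32(w-\tau(G'))=z/q$, with integers $z$ and $1\le q\le n!$. Then $0\le z/q-\sqrt2<32\gamma=8/A\le\frac12$. Since $\sqrt2$ is irrational, $z^2-2q^2\ge1$, and so

$$\frac8A>\frac zq-\sqrt2=\frac{z^2-2q^2}{q^2\,(z/q+\sqrt2)}\ge\frac1{4q^2}.$$

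Thus $(n!)^2\ge q^2>A/32$. □

## 4. Related Work

Section 4.1 discusses earlier work on stability in network games. Section 4.2 discusses other well-ordered sets of values, and the ideas borrowed from their study.

### 4.1 Stability In Games Over Networks

The model is due to Bachrach, Porat and Rosenschein (2013). Theorem 2 extends their veto characterization of the core, in that a bounded number of paid agents suffices for each fixed $k$ and $\epsilon<1$. The covering program in Section 2.1 also defines the cost of stability (Bachrach et al., 2009), which here equals $\tau-1$. The set of costs of stability is therefore also closed and well-ordered, with the order type given in Theorem 5.

With two primary vertices, CGs are path games, whose least core is described by minimum cuts (Aziz & Sørensen, 2011; Fang, Li, Shan, & Sun, 2015). Aziz, Lachish, Paterson and Savani (2009) treat the game in which the agents are edges and must span the whole graph. Lu, Xiao and Fang (2026) study the least core and nucleolus of flow games with public arcs, which play a role similar to backbone vertices. These papers compute solutions of a given game. We know of no earlier study of the set of values taken by CGs with a bounded number of primary vertices.

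Strategies of small support in zero-sum games are usually obtained by sampling (Althöfer, 1994; Lipton & Young, 1994). Applied here, that method loses an additive term in $\epsilon$, and its bound grows with the logarithm of the number of minimal winning coalitions. Theorem 2 has no such loss, and its bound is independent of the network, at the price of the constants in Theorem 6.

The number $\tau$ is the fractional packing number of element-disjoint Steiner trees, with capacities on the standard vertices only. Steiner tree packing has mostly been studied through approximation algorithms and connectivity bounds (Jain, Mahdian, & Salavatipour, 2003; Cheriyan & Salavatipour, 2007). For multiflows, the related question of when optimal solutions have bounded denominators is treated by Hirai (2014). Theorem 4 shows that with three primary vertices the denominators are unbounded even within a bounded range of values.

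### 4.2 Well-Ordered Sets Of Values

The closest precedent is due to Eppstein (2010). He showed that the limiting densities of minor-closed graph families form a closed, well-ordered set of order type at least $\omega^\omega$. Lemma 2 follows his idea of deriving gaps from the graph minor theorem. His proof of closedness uses separator theorems, whereas ours uses promotion. The use of Menger's theorem in Lemma 4 to push a cut outwards is a standard device, familiar from important separators (Marx, 2006).

Eberhard (2015) and Browning (2023) answered the analogous questions for commuting probabilities of finite groups, which have order type $\omega^\omega$ in the reverse order. Erickson, Nivasch and Xu (2022) showed that the fusible numbers have order type $\varepsilon_0$ and extremely small gaps. The recursion on the remaining error in Lemma 10 is in the spirit of their greedy procedure, and of greedy Egyptian fraction expansions.

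## 5. Conclusions

For non-degenerate connectivity games with at most $k$ primary vertices, the least-core values form a closed, well-ordered subset of $[0,1)$. Its order type is $\omega$ for $k=2$ and $\omega^{\omega^\omega}$ for all $k\ge3$. The gaps in this set imply that any attainable level of stability $\epsilon<1$ can be reached by paying a number of agents that depends only on $k$ and $\epsilon$. For some $\epsilon$, this number is Ackermannian already when $k=3$.

Several questions remain open. Our proof gives no explicit lower bound on $g_k(\epsilon)$, and we do not know whether it is computable from $k$ and a rational $\epsilon$. It would also be interesting to decide whether a given rational belongs to $L_3$, and to list the elements of $L_3$ below $\frac12$. Finally, our construction makes no attempt to be planar, and the order type for planar networks may be smaller.
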